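# Accurate Cost-Preserving Dictionaries for Trace Lasso Have Cubic Worst-Case Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the dictionary of Correlation Adaptive Subspace Segmentation (CASS) can be compressed. CASS represents a point by the whole data set under the trace Lasso, and its authors suggested learning a compact dictionary instead. We require the compact dictionary to reproduce the optimal representation cost of every point of $\mathbb R^d$ within a factor $\Delta$. For fixed $\Delta>1$, Least Squares Regression (LSR) needs $O(d)$ atoms, while Sparse Subspace Clustering (SSC) can need exponentially many.

We show that for every fixed $1<\Delta<\sqrt2$, the worst-case number of weighted atoms for CASS is $\Theta(d^3)$. The lower bound allows arbitrary learned atoms and weights, and the hard data are noisy samples from a union of lines. If the atoms must be data points, the answer is $\Theta(d^3)$ for every fixed $\Delta>1$. Leverage score sampling attains the upper bound on every data set, with no dependence on the number of points and no logarithmic factor in $d$.

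## 1. Introduction

Self-representation methods for subspace segmentation write each data point as a combination of the others and then cluster the coefficients. Given data $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, the CASS method of Lu, Feng, Lin and Yan [1] represents $y$ by minimizing the trace Lasso $\|X\mathrm{Diag}(w)\|_*$ [2] subject to $y=Xw$. Each of its $n$ programs has about $n$ variables. Among the questions left in [1] are whether a compact dictionary can replace the data and whether the method can be scaled up.

A *dictionary* is a matrix $D=[x_1,\dots,x_m]$ of nonzero *atoms*, together with weights $c_i>0$. Its *representation cost* is

$$N_D(y)=\min_w\ \big\|D\,\mathrm{Diag}(w_1/\sqrt{c_1},\dots,w_m/\sqrt{c_m})\big\|_*\quad\text{s.t.}\quad y=Dw, \tag{1}$$

with value $\infty$ if the constraint is infeasible. The data $X$ with unit weights give the clean CASS program. An integer weight $c_i$ has the same effect as $c_i$ copies of $x_i$. Weights are needed for compression, since $n$ copies of a unit vector represent it at cost $n^{-1/2}$. Rescaling an atom does not change $N_D$. We study the following problem.

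**Definition 1.** (Compact Dictionary) For $\Delta\ge1$, call $D$ a *$\Delta$-dictionary* for $X$ if
$$N_X(y)\le N_D(y)\le \Delta N_X(y)\quad\text{for all }y\in\mathbb R^d .$$
It is *selected* if its atoms are data points, and *learned* if they are unrestricted. The task is to minimize the number of atoms.

Multiplying all weights by $t$ divides $N_D$ by $\sqrt t$. Hence any two-sided approximation can be put in this form.

The definition also covers the noisy CASS program, whose value is
$$F_D(y,\lambda)=\min_z\ \tfrac12\|y-z\|_2^2+\lambda N_D(z).$$
Since $F_D/\lambda\to N_D$ as $\lambda\to0$, Definition 1 is equivalent to $F_X\le F_D\le\Delta F_X$ for all $y$ and $\lambda>0$. By strong convexity, the two fitted vectors $z$ then differ by at most $\sqrt{\Delta-1}\,\|y\|_2$.

### 1.1. Summary of notations

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\preceq$ is the semidefinite order. Let $\mathcal P$ be the set of positive definite $d\times d$ matrices of trace one. For $S\succ0$ and $x\ne0$, put

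$$q_S(x)=\frac1{x^TS^{-1}x}=\max\{t: txx^T\preceq S\}=\min\{z^TSz: z^Tx=1\}. \tag{2}$$

Both identities follow from the Cauchy–Schwarz inequality. For unit $x$ and $S\in\mathcal P$, they give $q_S(x)\le x^TSx\le1$.

The unit sphere carries the uniform probability measure. The letter $C$ denotes absolute constants, which may change from line to line. The symbol $o(1)$ refers to $d\to\infty$ with the other parameters fixed.

### 1.2. Related work

Small dictionaries for subspace segmentation have been obtained by learning [5], random sketching [6] and exemplar selection [7]. The closest formulation to ours is that of You et al. [7], who select exemplars according to the $\ell^1$ analogue of (1). These works do not treat trace Lasso, and we know of no earlier bounds on its dictionary size.

Trace Lasso lies between the $\ell^2$-norm of LSR [4] and the $\ell^1$-norm of SSC [3]. At these endpoints the answers are classical. The LSR cost depends only on $XX^T$, so $d$ learned atoms reproduce it exactly, and $O(d/\varepsilon^2)$ weighted data points reproduce it within $1+\varepsilon$ [8]. The unit ball of the SSC cost is the convex hull of the points $\pm x_i$. For a fine net of the sphere, approximating this ball within a fixed factor takes $e^{\Omega(d)}$ vertices [9].

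Our upper bound uses leverage scores [10] within the sensitivity sampling framework [11, 12]. A direct application of that framework multiplies a total sensitivity of $d^2$ by about $d^2$ parameters, which gives order $d^4$ up to logarithms. We save a factor $d$ through a dual certificate and Gaussian rounding of truncated quadratic forms. The rounding idea is taken from Depersin and Lecué [13], and the same truncated forms appear in [14].

Lower bounds for arbitrary summaries of a norm often count bits, as in [15]. Our bound for learned dictionaries has a geometric source. Its hard instance can be specified by $O(d^2)$ vectors, yet no dictionary with $o(d^3)$ atoms reproduces its cost accurately.

### 1.3. Contributions

- For each $1<\Delta<\sqrt2$, we construct data for which every learned $\Delta$-dictionary has $\Omega_\Delta(d^3)$ atoms (Theorem 1).
- For selected dictionaries, we prove the same bound for every fixed $\Delta>1$ (Theorem 2).
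- For all data, we show that $O(d^3\varepsilon^{-2}\log(1/\varepsilon))$ sampled and weighted points form a $(1+\varepsilon)$-dictionary (Theorem 3). Thus both lower bounds are tight in $d$.

## 2. Compact Dictionaries for Trace Lasso

We work with the dual of (1). For $\xi\in\mathbb R^m$ and $v\in\mathbb R^d$, define

$$\|\xi\|_D^2=\sup_{S\in\mathcal P}\sum_i c_i\xi_i^2\,q_S(x_i),\qquad h_D(v)=\|D^Tv\|_D^2. \tag{3}$$

As a supremum of weighted Euclidean norms, $\|\cdot\|_D$ is a norm. It does not increase when entries are set to zero, and its square is subadditive on vectors with disjoint supports. Rescaling atoms does not change $h_D$.

**Lemma 1.**

(a) $\sqrt{h_D(v)}=\max\{v^Ty:N_D(y)\le1\}$. Hence $D$ is a $\Delta$-dictionary for $X$ if and only if $h_X/\Delta^2\le h_D\le h_X$.

(b) If $z_i^Tx_i=1$ for all $i$, then $\|\xi\|_D^2\le\|\sum_ic_i\xi_i^2z_iz_i^T\|$.

(c) If $M\succeq0$ and $0\preceq t_ix_ix_i^T\preceq M$ for all $i$ in a set $A$, then $\sum_{i\in A}c_i\xi_i^2t_i\le\|\xi\|_D^2\,\mathrm{tr}(M)$.

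(d) If the atoms are unit vectors, then $\sum_ic_i(x_i^Tv)^2\le d\,h_D(v)$.

*Proof.* We use the variational formula $\|M\|_*^2=\inf_{S\in\mathcal P}\mathrm{tr}(M^TS^{-1}M)$, which is [2, Proposition 5] after optimizing the scale of $S$. It shows that the squared objective of (1) is $\inf_S\sum_iw_i^2/(c_iq_S(x_i))$. The square of the maximum in (a) is therefore

$$\sup_S\ \sup_{w\ne0}\frac{(\sum_iw_ix_i^Tv)^2}{\sum_iw_i^2/(c_iq_S(x_i))}=h_D(v).$$

The equivalence follows by comparing the support functions of the two unit balls. Part (b) follows from the minimum in (2). For (c), use the maximum in (2) with $S$ proportional to $M+tI$ and let $t\downarrow0$. For (d), take $S=I/d$. ∎

The matrix $S$ in (3) acts as a budget shared by the atoms. We first show that a small set of atoms cannot profit from the budget that serves a random direction. We then construct noisy clusters that do profit from it.

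### 2.1. Small sets of atoms

In this subsection, $D$ has unit atoms and satisfies $h_D(v)\le B\|v\|_2^2$ for all $v$.

**Lemma 2.** For every $S\in\mathcal P$, we have $\sum_ic_iq_S(x_i)^2\le B$. Moreover,

$$c_i\le B,\qquad \sum_ic_i\le Bd^2,\qquad \|\xi\|_D^4\le B\sum_ic_i\xi_i^4. \tag{4}$$

*Proof.* Let $S=\sum_ls_lv_lv_l^T$ be a spectral decomposition. Since $q_S(x_i)\le x_i^TSx_i$,
$$\sum_ic_iq_S(x_i)^2\le\sum_ls_l\sum_ic_i(x_i^Tv_l)^2q_S(x_i)\le\sum_ls_lh_D(v_l)\le B.$$
Taking $S=(1-t)x_ix_i^T+tI/d$ with $t\downarrow0$ gives $c_i\le B$. Summing Lemma 1(d) over an orthonormal basis gives the second bound. The third follows by applying Cauchy–Schwarz to (3). ∎

The next lemma replaces the sum in the triangle inequality by a maximum.

**Lemma 3.** Let $0<\theta<1$. There is a set of unit vectors $u$, of measure at least $1/2$, on which
$$\|\xi+D^Tu\|_D\le(1+\theta)\max\{\|\xi\|_D,\|D^Tu\|_D\}+5\sqrt B\,\theta^{1/4}$$
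for every $\xi$ with at most $\theta^4d$ nonzero entries.

*Proof.* Let $A$ be the support of $\xi$, and put $\tau^2=1/(\theta d)$. Write $D^Tu=\zeta+\zeta'+\zeta''$. Here $\zeta'$ holds the entries of magnitude greater than $\tau$, $\zeta''$ holds the remaining entries in $A$, and $\zeta$ holds the remaining entries outside $A$.

Since $\mathbb E(x_i^Tu)^6\le15/d^3$, (4) gives
$$\mathbb E\|\zeta'\|_D^4\le B\cdot Bd^2\cdot\tau^{-2}\cdot15/d^3=15B^2\theta.$$
So $\|\zeta'\|_D^4\le30B^2\theta$ on a set of measure at least $1/2$, and this set does not depend on $\xi$. Also by (4),
$$\|\zeta''\|_D^4\le B^2|A|\tau^4\le B^2\theta^2.$$

It remains to bound $\|\xi+\zeta\|_D$. Fix $S\in\mathcal P$, and write $q_i=q_S(x_i)$ and $\alpha=1/(\theta^2d)$. Let $P$ be the orthogonal projector onto the span of the atoms in $A$, and let $Q=I-P$. We divide the atoms into three classes.

For $i\in A$, we have $q_ix_ix_i^T\preceq PSP$. By Lemma 1(c),
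$$\sum_{i\in A}c_i\xi_i^2q_i\le\|\xi\|_D^2\,\mathrm{tr}(PS). \tag{5}$$

For $i\notin A$ with $q_i\le\alpha$, the decomposition $x_i=Qx_i+Px_i$ gives
$$q_ix_ix_i^T\preceq(1+\theta)QSQ+(1+1/\theta)\alpha P.$$
Since $\alpha\,\mathrm{tr}(P)\le\theta^2$, Lemma 1(c) bounds the sum of $c_i\zeta_i^2q_i$ over this class by
$$\|\zeta\|_D^2\big[(1+\theta)\mathrm{tr}(QS)+\theta+\theta^2\big].$$

For $i\notin A$ with $q_i>\alpha$, we have $\zeta_i^2q_i\le\tau^2q_i^2/\alpha=\theta q_i^2$. By Lemma 2, this class contributes at most $B\theta$.

Add the three bounds and use $\mathrm{tr}(PS)+\mathrm{tr}(QS)=1$. This yields
$$\|\xi+\zeta\|_D^2\le(1+\theta)^2\max\{\|\xi\|_D^2,\|\zeta\|_D^2\}+B\theta.$$
Now $\|\zeta\|_D\le\|D^Tu\|_D$. The lemma follows from the triangle inequality and $2+30^{1/4}<5$. ∎

### 2.2. Noisy data from many lines

Fix $\sigma\ge1$ and $0<\delta<1$, and put
$$k=\lfloor\delta d^2\rfloor,\qquad\eta=\sigma/\sqrt{d-1},\qquad s=\lceil1/\delta\rceil.$$
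Take independent Haar orthogonal matrices $U_j=[a_j,f_{j,1},\dots,f_{j,d-1}]$ for $j=1,\dots,k$. The $j$-th *cluster* consists of the points

$$a_j\pm\eta f_{j,l},\qquad l=1,\dots,d-1. \tag{6}$$

These points lie at distance $\eta=o(1)$ from the line spanned by the *center* $a_j$. Let $X$ be the union of the clusters, so that $n\le2d^3$. We give every point the weight $1/(2d-2)$. This common rescaling does not affect the size of a smallest $\Delta$-dictionary. Throughout Sections 2.2–2.4, $d$ is large in terms of the fixed parameters.

We use three standard estimates. The first two are Gordon's inequalities [16] combined with Gaussian concentration. If $G$ is a $d\times l$ standard Gaussian matrix and $b\in\mathbb R^l$, then

$$\Pr\big\{\|G\,\mathrm{Diag}(b)\|>\|b\|_2+(\sqrt d+t)\|b\|_\infty\big\}\le e^{-t^2/2}. \tag{7}$$

If $l\ge d$, the least singular value of $G$ is below $\sqrt l-\sqrt d-t$ with probability at most $e^{-t^2/2}$. The third is the spherical cap bound $\Pr\{|x^Tu|>t\}\le2e^{-dt^2/2}$, for a fixed unit $x$ and a uniform unit $u$ [9].

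**Lemma 4.** With probability $1-o(1)$, the following hold.

(a) $\max_{j\ne j'}|a_j^Ta_{j'}|=o(1)$, and all eigenvalues of $\sum_ja_ja_j^T$ are $(1+o(1))\delta d$.

(b) For every unit $x$, we have $\sum_j(x^Ta_j)^4\le C$. After the $s$ largest terms are removed, the sum is at most $C\delta$.

(c) For all $j\ne j'$ and $1\le r\le d$, every $r\times r$ submatrix of $U_j^TU_{j'}$ has norm at most $C\sqrt{(r/d)\log(ed/r)}$.

*Proof.* Write $a_j=\gamma_j/\|\gamma_j\|_2$ with independent standard Gaussian vectors $\gamma_j$. With probability $1-o(1)$, all $\|\gamma_j\|_2^2$ equal $(1+o(1))d$. Part (a) follows from the cap bound and the two singular value bounds with $t=\sqrt d$.

For (b), apply (7) to every set of $l$ vectors $\gamma_j$, with $t^2=2l\log(ek/l)+2d$. Over all sets and all $l$, the failure probability is at most $ke^{-d}$. Outside this event, for every unit $x$, the $l$-th largest value of $(x^Ta_j)^2$ is at most
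$$C\Big(\frac1l+\frac{\log(ek/l)}d\Big).$$
Square and sum, using $\sum_{l>s}l^{-2}\le\delta$ and $\sum_{l\le k}\log^2(ek/l)\le5k$.

For (c), note that $U_j^TU_{j'}$ is Haar orthogonal. The norm of an $r\times r$ submatrix is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^r$. For a given $r$, there are at most $k^2(9ed/r)^{2r}$ pairs of vectors to test. The cap bound with $dt^2=Cr\log(ed/r)$ makes the total failure probability over all $r$ equal to $o(1)$. ∎

**Lemma 5.** There are an absolute constant $B$ and an outcome satisfying Lemma 4 for which the following hold.

(a) $h_X(v)\le B\|v\|_2^2$ for all $v$.

(b) $h_X(a_j)\le(1+\sigma)^{-2}+C\sqrt\delta$ for all $j$.

(c) $h_X(u)\le\delta+o(1)$ for all unit $u$ outside a set of measure $o(1)$.

(d) For all $j$ and $v$,
$$h_X(v)\ge(1-o(1))\Big[\frac{(a_j^Tv)^2}{(1+\sigma)^2}+\frac{\sigma\delta}{1+\sigma}\|v\|_2^2\Big].$$

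*Proof.* Let $p_j(v)$ be the average of $(x^Tv)^2$ over cluster $j$. The signs in (6) cancel the cross terms, so

$$(a_j^Tv)^2\le p_j(v)\le(a_j^Tv)^2+\frac{\sigma^2\|v\|_2^2}{(d-1)^2}. \tag{8}$$

(a) Use Lemma 1(b) with $z=a_j$ throughout cluster $j$. For unit $v$, Lemma 4(a) and (8) give
$$h_X(v)\le\max_{\|b\|_2=1}\sum_j(a_j^Tv)^2(a_j^Tb)^2+o(1). \tag{9}$$
By Cauchy–Schwarz and Lemma 4(b), this is bounded by an absolute constant.

(b) On cluster $j$, use $z=(a_j\pm\sqrt{d-1}\,f_{j,l})/(1+\sigma)$. Then $z^Tx=1$, and the average of $zz^T$ is $I/(1+\sigma)^2$. Since $x^Ta_j=1$ on this cluster, it contributes at most $(1+\sigma)^{-2}$.

By Lemma 4(a) and (b),
$$\sum_{j'\ne j}(a_j^Ta_{j'})^4\le s\cdot o(1)+C\delta.$$
The argument of (9) therefore bounds the contribution of the other clusters by $C\sqrt\delta$.

(c) Fix a unit $u$ before drawing the data, and let $P=I-uu^T$. With probability $1-o(1)$, we have $\max_j|a_j^Tu|=o(1)$. Then $x^TPa_j=1+o(1)$ uniformly over $j$ and the points $x$ of cluster $j$. Apply Lemma 1(b) with $z=Pa_j/(x^TPa_j)$. By (8),
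$$h_X(u)\le(1+o(1))\,d^{-2}\|G\,\mathrm{Diag}(b)\|^2,$$
where $G=[P\gamma_1,\dots,P\gamma_k]$ and $b_j^2=(\gamma_j^Tu)^2+\sigma^2/d$.

The matrix $G$ is standard Gaussian on $u^\perp$ and is independent of $b$. With probability $1-o(1)$, we have $\|b\|_2^2=(1+o(1))k$ and $\|b\|_\infty^2\le C\log d$. Thus (7) with $t=\sqrt d$ gives $h_X(u)\le\delta+o(1)$ with probability $1-o(1)$. Averaging over $u$ and applying Markov's inequality shows that (c) holds with probability $1-o(1)$.

(d) Take $S=(a_ja_j^T+\sigma I/d)/(1+\sigma)$. On cluster $j$,
$$x^TS^{-1}x\le(1+\sigma)(1+\eta^2d/\sigma)=(1+o(1))(1+\sigma)^2.$$
On the other clusters, $q_S(x)\ge\sigma/((1+\sigma)(1+\eta^2)d)$. By (8) and Lemma 4(a),
$$\sum_{j'\ne j}p_{j'}(v)\ge(1-o(1))\delta d\|v\|_2^2.$$
Substituting these bounds into (3) proves (d). ∎

From now on, $X$ is such an outcome. A learned dictionary need not resemble $X$, and it might share its atoms among many centers. The next lemma limits this sharing.

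**Lemma 6.** Let $D$ have $m$ unit atoms and satisfy $h_D\le h_X$. For at least $k/3$ indices $j$, there is a set $A_j$ of at most $3sm/k$ atoms such that the restriction $\xi^j$ of $D^Ta_j$ to $A_j$ satisfies

$$\|D^Ta_j-\xi^j\|_D\le C\delta^{1/4},\qquad\|\xi^j\|_D\le\frac1{1+\sigma}+C\delta^{1/4}. \tag{10}$$

If the atoms are normalized data points, $A_j$ can be taken to be the set of atoms from cluster $j$.

*Proof.* We first bound the total weight $W=\sum_ic_i$. For a uniform unit $u$, let $Y=\sum_ic_i(x_i^Tu)^2$. Then $\mathbb EY=W/d$ and $\mathbb EY^2\le3(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y\ge W/(2d)$ with probability at least $1/12$. By Lemmas 1(d) and 5(c), $Y\le2\delta d$ with probability $1-o(1)$. Hence $W\le4\delta d^2\le Ck$.

Put atom $i$ into $A_j$ for the $s$ indices $j$ with the largest $|x_i^Ta_j|$. By Lemma 4(b),
$$\sum_{j:\,i\notin A_j}(x_i^Ta_j)^4\le C\delta. \tag{11}$$
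If the atoms are normalized data points, put each one only into the set of its own cluster. Its inner products with all other centers are $o(1)$, so (11) still holds.

In both cases $\sum_j|A_j|\le sm$. By Lemma 5(a), we may apply (4), which gives
$$\sum_j\|D^Ta_j-\xi^j\|_D^4\le BW\cdot C\delta\le C\delta k.$$
In each of these two sums, at most $k/3$ terms exceed three times the average. The remaining indices satisfy the size bound and the first inequality of (10). The second inequality follows from $\|\xi^j\|_D^2\le h_D(a_j)\le h_X(a_j)$ and Lemma 5(b). ∎

### 2.3. Learned dictionaries

**Theorem 1.** For every $1<\Delta<\sqrt2$, there is $c_\Delta>0$ with the following property. For all sufficiently large $d$, some set of at most $2d^3$ points in $\mathbb R^d$ has no learned $\Delta$-dictionary with fewer than $c_\Delta d^3$ atoms.

*Proof.* Choose $\sigma\ge1$ so that
$$1+\frac\sigma{1+\sigma}>\Delta^2. \tag{12}$$
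The constants $\delta$ and $\theta$ are chosen below. Let $D$ be a $\Delta$-dictionary for $X$, with its atoms normalized, and suppose that $m\le\theta^4dk/(3s)$.

Lemma 6 gives an index $j$ that satisfies (10) and has $|A_j|\le\theta^4d$. Choose a unit $u$ that satisfies Lemma 3, Lemma 5(c) and $|a_j^Tu|\le d^{-1/4}$. Such vectors have measure at least $1/2-o(1)$. Put
$$t=(1+\sigma)\sqrt\delta,\qquad v=ta_j+u.$$

For the data, the two parts of $v$ contribute together. Lemma 5(d) gives
$$\frac{h_X(v)}\delta\ge1+\frac\sigma{1+\sigma}-o(1). \tag{13}$$

For the dictionary, write
$$D^Tv=(t\xi^j+D^Tu)+t(D^Ta_j-\xi^j).$$
By (10) and Lemma 5(c), both $\|t\xi^j\|_D$ and $\|D^Tu\|_D$ are at most $\sqrt\delta\,(1+C\sigma\delta^{1/4})$. Lemma 3 and (10) now give
$$\sqrt{\frac{h_D(v)}\delta}\le(1+\theta)(1+C\sigma\delta^{1/4})+C\sigma\delta^{1/4}+\frac{C\theta^{1/4}}{\sqrt\delta}. \tag{14}$$

Choosing first $\delta$ and then $\theta$ small brings the right side of (14) as close to $1$ as we wish. By (12) and (13), choices depending only on $\Delta$ give $h_X(v)>\Delta^2h_D(v)$ for large $d$. This contradicts Lemma 1(a). Therefore $m>\theta^4dk/(3s)\ge c_\Delta d^3$. ∎

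This proof does not use Lemma 4(c). The bases $f_{j,l}$ may therefore be any fixed function of the centers, so that $O(d^2)$ vectors specify the instance.

### 2.4. Selected dictionaries

When the atoms are data points, we can compare many clusters at once. This removes the restriction on $\Delta$.

**Theorem 2.** For every $\Delta>1$, there is $c_\Delta>0$ with the following property. For all sufficiently large $d$, some set of at most $2d^3$ points in $\mathbb R^d$ has no selected $\Delta$-dictionary with fewer than $c_\Delta d^3$ atoms, whatever the weights.

*Proof.* Fix an integer $\kappa>18\Delta^2$ and let $\sigma=\sqrt\kappa$. Choose $\mu>0$ so small that the bound of Lemma 4(c) is at most $1/\kappa$ for $r=\lfloor\mu d\rfloor$. Suppose that $D$ is a selected $\Delta$-dictionary with $3sm/k\le r-1$. Normalize its atoms, take a set $J$ of $\kappa$ indices given by Lemma 6, and put $v=\sum_{j\in J}a_j$.

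For $j\in J$, the atoms in $A_j$ lie in the span of $r$ columns of $U_j$. Let $P_j$ be the orthogonal projector onto this span. The Gram matrix of all these columns has identity diagonal blocks and off-diagonal blocks of norm at most $1/\kappa$. Hence $\sum_{j\in J}P_j\preceq2I$.

The sets $A_j$ are disjoint. Applying (5) to each of them gives
$$\Big\|\sum_{j\in J}\xi^j\Big\|_D^2\le\sup_S\sum_{j\in J}\|\xi^j\|_D^2\,\mathrm{tr}(P_jS)\le2\max_{j\in J}\|\xi^j\|_D^2.$$
By (10), $\sqrt{h_D(v)}\le\sqrt{2/\kappa}+C\kappa\delta^{1/4}$. Choose $\delta$, depending only on $\kappa$, so that this implies $h_D(v)\le3/\kappa$.

For the data, take
$$S=\frac1{2\kappa}\sum_{j\in J}a_ja_j^T+\frac I{2d}.$$
Every point $x$ of a cluster $j\in J$ satisfies $xx^T\preceq2a_ja_j^T+2\eta^2I\preceq5\kappa S$, so $q_S(x)\ge1/(5\kappa)$. Also, $p_j(v)\ge1-o(1)$ by (8) and Lemma 4(a). Thus, for large $d$,
$$h_X(v)\ge\frac16>\frac{3\Delta^2}\kappa\ge\Delta^2h_D(v).$$
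This contradicts Lemma 1(a). Therefore $m>(r-1)k/(3s)\ge c_\Delta d^3$. ∎

### 2.5. The sampling algorithm

Now let $X$ be arbitrary data with unit weights. We normalize its columns and assume that they span $\mathbb R^d$. Otherwise, $\mathbb R^d$ is replaced by their span.

> **Algorithm 1. Sampling a Dictionary for Trace Lasso**
>
> **Input:** data matrix $X$, size $m$.
>
> 1. Compute $\pi_i=x_i^T(XX^T)^{-1}x_i/d$. These numbers sum to one.
> 2. Draw $i_1,\dots,i_m$ independently from $\pi$.
> 3. Return the atoms $x_{i_t}$ with weights $1/(m\pi_{i_t})$.

**Theorem 3.** Let $0<\varepsilon\le1/2$ and $m\ge Cd^3\varepsilon^{-2}\log(1/\varepsilon)$. With probability at least $1-e^{-d}$, the output of Algorithm 1 satisfies
$$(1-\varepsilon)h_X\le h_D\le(1+\varepsilon)h_X.$$
After its weights are divided by $1+\varepsilon$, it is a selected $(1+2\varepsilon)$-dictionary for $X$.

*Proof.* Fix $v$ with $h_X(v)=1$, and let $p_i=(x_i^Tv)^2$. By Cauchy–Schwarz and Lemma 1(d),
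$$p_i\le d\pi_i\|X^Tv\|_2^2\le d^2\pi_i. \tag{15}$$
Put $b_i=p_i/(m\pi_i)$ and $\beta=d^2/m$, so that $b_i\le\beta$. We must estimate
$$Z=h_D(v)=\sup_{S\in\mathcal P}\sum_{t=1}^mb_{i_t}q_S(x_{i_t}).$$
For each fixed $S$ the sum is unbiased, so $\mathbb EZ\ge1$.

*Step 1: a dual certificate.* The function $\sum_ip_iq_S(x_i)+(\varepsilon/d)\log\det S$ tends to $-\infty$ at the boundary of $\mathcal P$. It therefore has a maximizer $S_0\in\mathcal P$. Let $z_i=q_{S_0}(x_i)S_0^{-1}x_i$. Then $z_i^Tx_i=1$, and the gradient of $S\mapsto q_S(x_i)$ at $S_0$ is $z_iz_i^T$. The Lagrange condition is
$$\sum_ip_iz_iz_i^T+(\varepsilon/d)S_0^{-1}=\nu I.$$
Multiplying by $S_0$ and taking traces gives $\nu=\sum_ip_iq_{S_0}(x_i)+\varepsilon\le1+\varepsilon$.

Put $\psi_t=\sqrt{b_{i_t}}\,z_{i_t}$. Together with (2) and $q_S(x_i)\le1$, we obtain
$$\sum_t\mathbb E\,\psi_t\psi_t^T\preceq(1+\varepsilon)I,\qquad Z\le\sup_S\sum_t\min\{\psi_t^TS\psi_t,\beta\}. \tag{16}$$

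*Step 2: the expectation.* Let $T=2\log(2/\varepsilon)$ and $\varphi(a)=\min\{a^2,T\beta\}$. A standard normal variable $\gamma$ satisfies $\mathbb E\min\{\gamma^2,T\}\ge1-2e^{-T/2}=1-\varepsilon$. Hence, for $g\sim\mathcal N(0,S)$,
$$\mathbb E_g\,\varphi(\psi_t^Tg)\ge(1-\varepsilon)\min\{\psi_t^TS\psi_t,\beta\}. \tag{17}$$

Define
$$R=\sup_{\|g\|_2\le1}\sum_t\big[\varphi(\psi_t^Tg)-\mathbb E\,\varphi(\psi_t^Tg)\big]\ge0.$$
We have $\varphi(a)\le a^2$, and $\varphi(La)\le L^2\varphi(a)$ for $L\ge1$. With (16), this gives for every $g\in\mathbb R^d$
$$\sum_t\varphi(\psi_t^Tg)\le(1+\varepsilon)\|g\|_2^2+R\,(1+\|g\|_2^2).$$
Average over $g\sim\mathcal N(0,S)$, for which $\mathbb E\|g\|_2^2=1$. Then (16) and (17) give
$$(1-\varepsilon)Z\le1+\varepsilon+2R.$$

The function $\varphi$ is $2\sqrt{T\beta}$-Lipschitz and vanishes at zero. With independent random signs $\omega_t$, symmetrization and the contraction inequality [17, Chapter 11] give
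$$\mathbb ER\le4\sqrt{T\beta}\ \mathbb E\Big\|\sum_t\omega_t\psi_t\Big\|_2\le4\sqrt{T\beta(1+\varepsilon)d}.$$
This is at most $\varepsilon$ when $m\ge24Td^3/\varepsilon^2$. Thus $1\le\mathbb EZ\le1+8\varepsilon$.

*Step 3: concentration.* Let $Z_t$ be the supremum defining $Z$ with the $t$-th term omitted. The supremum defining $Z$ is attained on the closure of $\{(q_S(x_i))_i:S\in\mathcal P\}\subseteq[0,1]^n$. Evaluating each $Z_t$ at a maximizer shows that
$$0\le Z-Z_t\le\beta,\qquad\sum_t(Z-Z_t)\le Z.$$
Under these two conditions, the inequality for self-bounding functions [17, Theorem 6.12] gives
$$\Pr\{|Z-\mathbb EZ|\ge\varepsilon\}\le2\exp\Big(-\frac{\varepsilon^2}{\beta(2\mathbb EZ+\varepsilon)}\Big)\le2\exp\Big(-\frac{\varepsilon^2m}{11d^2}\Big).$$

*Step 4: all directions.* The unit sphere of the norm $\sqrt{h_X}$ has an $\varepsilon$-net in that norm with at most $(3/\varepsilon)^d$ points. By a union bound, with probability at least $1-e^{-d}$, we have $1-\varepsilon\le h_D\le1+9\varepsilon$ on the net.

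Let $M$ be the maximum of the seminorm $\sqrt{h_D}$ on this sphere. The triangle inequality gives $M\le\sqrt{1+9\varepsilon}+\varepsilon M$. It also shows that the minimum is at least $\sqrt{1-\varepsilon}-\varepsilon M$. Hence $|h_D-h_X|\le C\varepsilon h_X$ everywhere. Replacing $\varepsilon$ by $\varepsilon/C$ proves the first claim. The second follows from Lemma 1(a) and $(1+\varepsilon)/(1-\varepsilon)\le(1+2\varepsilon)^2$. ∎

CASS removes $x_i$ from the data before representing it. By (15), this reduces $h_X$ by at most $d^2\pi_ih_X$, and $d^2\pi_i>\varepsilon$ holds for at most $d^2/\varepsilon$ indices. For all other indices, the same sampled dictionary gives the leave-one-out cost within a factor $1+O(\varepsilon)$.

For the clean model of [1], the cubic law holds one subspace at a time.

**Corollary 1.** Fix $\Delta>1$ and independent subspaces $\mathcal S_i$ of dimensions $r_i$. Consider data lying in their union, and require Definition 1 only for $y\in\bigcup_i\mathcal S_i$. The worst-case size of a smallest selected dictionary is $\Theta_\Delta(\sum_ir_i^3)$.

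*Proof.* We use the block sparsity argument of [1]. In any representation of $y\in\mathcal S_i$, independence forces the terms from the other subspaces to sum to zero. Deleting these columns does not increase the nuclear norm. So on $\mathcal S_i$, both $N_X$ and $N_D$ depend only on the atoms in $\mathcal S_i$. Apply Theorems 2 and 3 in each subspace. Dimensions too small for Theorem 2 are absorbed into the constant, because each subspace containing data needs at least one atom. ∎

## 3. Conclusions and Future Work

We have determined, up to a constant factor, how compact a trace Lasso dictionary can be if it must preserve all representation costs. The worst-case size is $\Theta(d^3)$ for learned atoms at any fixed $1<\Delta<\sqrt2$, and for selected atoms at any fixed $\Delta>1$. In the lower bound, order $d^2$ noisy lines each require order $d$ atoms. In this range of accuracy, learning improves on the worst-case size of leverage score sampling by at most a constant factor.

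Three questions remain open. First, we do not know whether learned dictionaries can be subcubic for some fixed $\Delta\ge\sqrt2$. Second, we have not shown that the dependence on $\varepsilon$ in Theorem 3 is optimal. Third, our results concern costs and fitted vectors. They do not determine how many atoms are needed if only the final segmentation has to be preserved.
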